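# Global indifference-zone selection by rapid screening for additive zero-one problems with a stochastic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Rapid screening algorithms guarantee correct selection only among the solutions they visit. We extend the indifference-zone guarantee to the whole solution space when the objective and the stochastic constraint are additive in $d$ zero-one variables and the noise is normal with known variance bounds. At a fixed confidence level and noise-to-tolerance ratio, existing bounds call for order $d^2$ replications. Suppose that a dynamic program of size $N$ generates the solutions and that the constraint function spans at most $W$ tolerance levels. Our first algorithm then needs $O(d\log(NW))$ replications. For knapsack problems with $W$ polynomial in $d$, our second algorithm needs only $O(d)$. Both run in time polynomial in $N$ and $W$.

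When each replication reveals the contribution of every variable, we prove that the first order is optimal if $N\ge d^2$, $W\ge400$ and $\log(NW)\le d$, and that the second is optimal if $W\ge d^3$. In that model, sample average approximation can need order $d^2$ replications, and exponentially large weights force this order on every procedure. For $d^5\le N\le 2^d$ and $W\ge d$, order $d\log N$ is also necessary for adaptive procedures that observe only total outputs.

**Keywords** Simulation · Optimization via simulation · Ranking and selection · Stochastic constraint · Knapsack problem · Sample complexity

## 1 Introduction

Many design decisions are lists of yes-or-no choices whose consequences can be evaluated only by simulation. When the alternatives are few, ranking and selection (R&S) procedures find the best one with a prescribed probability, provided that it leads the others by an indifference-zone parameter. Kim and Nelson (2001) gave a fully sequential procedure of this kind, and Andradóttir and Kim (2010) incorporated a stochastic constraint. These procedures simulate every alternative, which is impractical when $d$ choices produce $2^d$ of them.

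Tsai (2013) therefore proposed rapid screening, which alternates between eliminating solutions and generating new ones from the survivors. Tsai and Yang (2017) extended it to a stochastic constraint. Their guarantees cover only the visited solutions. In their stochastic knapsack experiments, a global guarantee is available only from the exhaustive procedure. This leaves open what a global guarantee must cost.

Some structure is needed to avoid an exponential cost, and additivity is the structure of the knapsack problem. For sample average approximation, Kleywegt et al. (2002) bounded the sample size by a variance times the logarithm of the number of solutions. Wang and Ahmed (2008) treated expected-value constraints in a similar way. Both factors are of order $d$ in additive problems. The bounds of Chen et al. (2017) and Katz-Samuels et al. (2020) for combinatorial bandits adapt to the instance, but retain either this logarithm or a Gaussian width that can be equally costly. Recently, Maiti et al. (2026) showed that order $d^2$ observations are necessary for near-optimal selection on $\{0,1\}^d$, even with adaptive sampling.

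We show that the indifference-zone guarantee of Tsai and Yang (2017) can be delivered globally at a much lower cost. Under their condition, no part of the best solution can be exchanged for a nearly equivalent part. Hence two partial solutions that nearly tie can *both* be eliminated. We build two algorithms on this rule.

- Algorithm A applies to any solution space generated by a dynamic program, as defined in Sect. 2. It replaces the logarithm of the number of solutions by the logarithm of the program size and the constraint resolution.
- Algorithm B applies to knapsack problems with polynomially bounded weights and removes the logarithm altogether. When contributions are observed separately, selecting among $2^d$ solutions then costs the same order as comparing two complementary solutions.

We also prove lower bounds that match these costs in the ranges listed in Sect. 4. They show that the number of digits in the weights, familiar from the running time of knapsack algorithms, also governs the amount of simulation required.

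Several ingredients are borrowed. Dominance lists and rounding for knapsack problems are due to Nemhauser and Ullmann (1969) and Ibarra and Kim (1975). Beier and Vöcking (2006) used the gap between the two best solutions to analyze running times. Our decomposition of a dynamic program follows the depth reduction of Valiant et al. (1983). The pigeonhole exchange in Appendix A.2 resembles the one of Eisenbrand and Shmonin (2006). Chen et al. (2017) used code-like solution families for lower bounds.

Section 2 states the problem. Section 3 presents the algorithms, Sect. 4 gives the lower bounds, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Framework

Let $\mathcal K\subseteq\{0,1\}^d$, $d\ge2$, be a known set of solutions. We consider

$$\max_{S\in\mathcal K}\ X(S)=a\cdot S\qquad\text{subject to}\qquad Y(S)=b\cdot S\le Q,$$

where $a,b\in\mathbb R^d$ are unknown. The analyst specifies $Q$, an indifference-zone parameter $\delta>0$, a tolerance level $\epsilon>0$ and an error probability $0<\alpha\le1/8$. A number $W\ge1$ is known such that

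$$\sum_j|b_j|\le W\epsilon .\tag{1}$$

We apply the condition of Andradóttir and Kim (2010) and Tsai and Yang (2017) to all of $\mathcal K$. It requires a solution $S^*\in\mathcal K$ with

$$Y(S^*)\le Q-\epsilon,\qquad X(S)\le X(S^*)-\delta\ \text{ for all } S\in\mathcal K\setminus\{S^*\}\text{ with }Y(S)\le Q+\epsilon .\tag{2}$$

A procedure is *valid* if it selects $S^*$ with probability at least $1-\alpha$ whenever (1) and (2) hold.

**Sampling.** The noise is independent across replications, and variance bounds $\sigma_X^2,\sigma_Y^2$ are known. We consider two models. In both, the objective and constraint outputs may be correlated.

- In the *componentwise model*, a replication returns two normal vectors with means $a,b$ and covariance matrices at most $\sigma_X^2I,\sigma_Y^2I$. One draw of all the independent item weights in the knapsack example of Tsai and Yang (2017) is of this form.
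- In the *black-box model*, the procedure chooses any $S\in\{0,1\}^d$, possibly adaptively. It observes $(X(S),Y(S))$ plus centered bivariate normal noise with variances at most $\sigma_X^2,\sigma_Y^2$.

We write $\tau=\max\{\sigma_X^2/\delta^2,\sigma_Y^2/\epsilon^2\}$ and assume $\tau\ge1$.

**Solution space.** We describe $\mathcal K$ by a *dynamic program*, in the style of Martin et al. (1990). Each state $v$ has a nonempty set of variables $D(v)$ and generates a family $\mathcal K(v)$ of assignments to them. There are two kinds of rules, and a state may have several rules.

- If $|D(v)|=1$, a rule $v\to0$ or $v\to1$ puts that value in $\mathcal K(v)$.
- If $D(v)$ is the disjoint union of $D(u)$ and $D(w)$, a rule $v\to\{u,w\}$ puts in $\mathcal K(v)$ every union of a member of $\mathcal K(u)$ and a member of $\mathcal K(w)$.

A root state has all $d$ variables and generates $\mathcal K$. The size $N$ is the number of states plus the number of rules, so $N\ge d$. The *knapsack problem* is the case $\mathcal K=\{0,1\}^d$, with $N\le5d$. Cardinality constraints, multiple-choice constraints and decision diagrams of polynomial width all give polynomial $N$.

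## 3 Algorithms

### 3.1 Setting and notation

We rescale the outputs so that $\delta=\epsilon=1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Partial assignments are padded with zeros when used as vectors.

An *estimate of precision $n$* is a pair of normal vectors $\hat a,\hat b$ with means $a,b$ and covariance matrices at most $(\tau/n)I$. In the componentwise model, we obtain one by averaging $n$ replications.

In the black-box model, take $d$ nonconstant columns $H$ of a Sylvester–Hadamard matrix of order $q$, where $d<q\le2d$. For each row $i$, simulate the solution $((1+H_{ij})/2)_j$. Multiplying either output vector by $2H^{\mathsf T}/q$ gives an unbiased estimate with covariance at most $(4\tau/q)I$. Repeating this design gives precision $n$ from at most $4n+2d$ replications.

The *margin* of a change $z$ and its estimate are

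$$\mu(z)=\max\{-a\cdot z,\ b\cdot z\},\qquad \hat\mu(z)=\max\{-\hat a\cdot z,\ \hat b\cdot z\}.$$

A solution $S\in\mathcal K$ is *isolated* if $\mu(S'-S)\ge1$ for every other $S'\in\mathcal K$. Condition (2) implies that $S^*$ is isolated.

For distinct assignments $P,P'$ to the same variables, we say that $P'$ *challenges* $P$ if $\hat\mu(P'-P)<1/2$. A challenger need not be better than $P$, and two assignments may challenge each other.

### 3.2 Algorithm A

The first algorithm screens parts of solutions of geometrically increasing size. Add a dummy state $*$ that has no variables and generates the empty assignment. For $D(w)\subsetneq D(v)$, a *piece of type $(v,w)$* is an assignment $P$ to $D(v)\setminus D(w)$ such that $P\cup T\in\mathcal K(v)$ for all $T\in\mathcal K(w)$. Its *size* is the number of variables it assigns. Solutions are the pieces of type $(\text{root},*)$. Two operations produce new pieces:

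- **Join:** the union of pieces of types $(v,w)$ and $(w,w')$ is a piece of type $(v,w')$.
- **Lift:** given a rule $v\to\{u,w\}$, a piece of type $(u,*)$ is also a piece of type $(v,w)$.

**Algorithm A**

**Setup:** Set $G=3/2$, $R=\lceil\log_G d\rceil$ and $\alpha_r=\alpha\,2^{r-R-1}$ for $0\le r\le R$.

**Initialization:** Let $M(0)$ contain the pieces given by the rules $v\to0$ and $v\to1$, together with their lifts. Set $r=0$.

**Screening Stage:** If $M(r)$ is nonempty, let $K_r=\min\{|M(r)|,2^d\}$ and obtain a fresh estimate of precision

$$n_r=\lceil128\,\tau\,G^r\log(4K_r/\alpha_r)\rceil .$$

Let $I(r)$ contain the members of $M(r)$ that no member of the same type challenges. If some type has more than $2W+2$ survivors, report failure.

**Stopping Rule:** If $r=R$, go to the Feasibility Check Stage. Otherwise increase $r$ by one and form the pool $I(0)\cup\dots\cup I(r-1)$. Enlarge it in four successive passes, adding all joins, all lifts, all joins, and all joins again. Let $M(r)$ contain the resulting pieces with size in $(G^{r-1},G^r]$, and return to the Screening Stage.

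**Feasibility Check Stage:** Using the last estimate, keep the solutions $S$ in $I(R)$ with $\hat b\cdot S\le Q$.

**Selection Stage:** Select a remaining solution with the largest $\hat a\cdot S$. If there is none, report failure.

**Theorem 1** *Suppose that (1) holds. In either sampling model, Algorithm A uses at most*

$$C\tau d\,\big(\min\{d,\log(NW)\}+\log(1/\alpha)\big)$$

*replications. Apart from forming the estimates, it uses a number of arithmetic operations polynomial in $N$ and $W$. With probability at least $1-\alpha$, every isolated solution belongs to $I(R)$ and, if (2) holds, $S^*$ is selected.*

Each iteration uses new observations, so its candidates are fixed before they are evaluated. This avoids the difficulty with reused search data identified by Eckman and Henderson (2018). Because the sample sizes grow geometrically, restarting costs only a constant factor.

### 3.3 Algorithm B

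For knapsack problems with polynomial $W$, Theorem 1 gives order $d\log d$. The second algorithm removes the logarithm by also screening each candidate against its neighborhood. All stages use the same observations.

**Algorithm B**

**Setup:** Take $\gamma\ge1$ with $W\le d^\gamma$, and set $L=\lfloor d^{1/3}\rfloor$. Obtain one estimate of precision $n=\lceil C_1\tau d(\gamma+\log(1/\alpha))\rceil$, where $C_1$ is a sufficiently large absolute constant. Round each $\hat b_j$ to the nearest multiple of $1/(16d)$. If $\sum_j|\hat b_j|>W+d$, report failure.

**Initialization:** Let $I(0)$ contain the empty assignment, and set $r=1$.

**Neighborhood Screening Stage:** Extend each member of $I(r-1)$ by both values of variable $r$. Delete an extension if it is challenged by any assignment in $\{0,1\}^r$ within Hamming distance $L$. Let $M(r)$ contain the rest.

**Pairwise Screening Stage:** Let $I(r)$ contain the members of $M(r)$ that no member of $M(r)$ challenges.

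**Stopping Rule:** If $r<d$, increase $r$ by one and repeat both screening stages. Otherwise apply the last two stages of Algorithm A to $I(d)$.

**Theorem 2** *Let $\mathcal K=\{0,1\}^d$ and $\gamma\ge1$. Suppose that (1) holds with $W\le d^\gamma$ and that $d$ exceeds a threshold $d_0(\gamma)$. In either sampling model, Algorithm B uses at most*

$$C\tau d\,\big(\gamma+\log(1/\alpha)\big)$$

*replications. Apart from forming the estimate, it uses a number of arithmetic operations polynomial in $d$ and $W$. With probability at least $1-\alpha$, every isolated solution belongs to $I(d)$ and, if (2) holds, $S^*$ is selected.*

With high probability, the assignments that pass neighborhood screening belong to a family that does not depend on the data. At all but the smallest scales, this family has the packing numbers of a class of Vapnik–Chervonenkis (VC) dimension $O(\gamma)$. One estimate is therefore accurate for all its members at once.

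The disadvantage of both algorithms is their reliance on (2). If the best solution is not isolated, it may be eliminated. Proposition 1 below shows that a guarantee of near-optimality on all instances is impossible at this cost.

## 4 Lower bounds

In this section a procedure knows $\mathcal K$, $Q$ and all the parameters. It may be randomized and sequential, and it uses at most $n$ replications.

### 4.1 The componentwise model

**Theorem 3** *Consider the componentwise model with $d\ge64$.*

*(a) Let $1\le\ell\le d/3$ be an integer with $W\ge(30d/\ell)^{2\ell}$. Every procedure that is valid for all knapsack instances has*
$$n\ge c\,\tau d\,\big(\ell+\log(1/\alpha)\big).$$
*This holds even if all profits and weights are positive.*

*(b) Let $N\ge d^2$ and $W\ge400$. Every procedure that is valid for all dynamic programs of size at most $N$ has*
$$n\ge c\,\tau d\,\big(\min\{d,\log(NW)\}+\log(1/\alpha)\big).$$

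Table 1 combines Theorems 1–3. Its last two rows use $\ell=\lfloor\gamma/3\rfloor$ and $\ell=\lfloor d/3\rfloor$. For knapsack problems with any other $W\ge d^3$, the upper and lower bounds differ by at most a factor $O(\log d)$.

**Table 1** Necessary and sufficient replications in the componentwise model, for large $d$ and up to absolute constants

| Problem class | Replications |
|---|---|
| Dynamic programs, $N\ge d^2$, $W\ge400$ | $\tau d\,(\min\{d,\log(NW)\}+\log(1/\alpha))$ |
| Knapsack, $W=d^\gamma$, fixed $\gamma\ge3$ | $\tau d\,(\gamma+\log(1/\alpha))$ |
| Knapsack, $W\ge2^{5d}$ | $\tau d\,(d+\log(1/\alpha))$ |

The constraint is responsible for these knapsack costs. Without it, (2) gives $|a_j|\ge1$ for every $j$, and $O(\tau\log(d/\alpha))$ componentwise replications determine all the signs.

### 4.2 The black-box model

A black-box procedure can concentrate its replications on promising solutions, so Theorem 3 does not apply to it. The next theorem shows that this freedom does not improve the dependence on $N$.

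**Theorem 4** *Consider the black-box model with $d$ sufficiently large, $N\ge d^5$ and $W\ge d$. Every procedure that is valid for all dynamic programs of size at most $N$ has $n\ge c\,\tau d\min\{d,\log N\}$.*

In this range, Algorithm A therefore has the optimal order when $\alpha$ is fixed and $W$ is at most polynomial in $N$.

### 4.3 Comparison with other approaches

Sample average approximation maximizes $\hat a\cdot S$ subject to $\hat b\cdot S\le Q$, using the averages of $n$ replications. Write $\tau_X=\sigma_X^2/\delta^2$.

**Proposition 1** *Consider knapsack problems in the componentwise model.*

*(a) For odd $d$, there is an instance satisfying (1) and (2), with $W=5d$, on which sample average approximation is correct with probability $O(1/d)$ whenever $n\le\tau_X(d-1)^2/64$.*

*(b) Suppose that a procedure returns a solution within $\delta$ of optimal, with probability at least $7/8$, on every instance with $b=0$ and $Q=\epsilon$. Then $n>\tau_Xd^2/1024$.*

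Suppose that the weights are polynomially bounded, $\alpha$ is fixed and $\tau=\tau_X$. Algorithm B then saves a factor of order $d$ over selecting the sample best. The same factor separates the indifference-zone guarantee from the good-selection guarantee in part (b).

## 5 Conclusions

For additive zero-one problems, rapid screening can deliver its indifference-zone guarantee over the entire solution space. The multiplicity cost is the logarithm of the size of a dynamic program and of the constraint resolution. It becomes a constant for knapsack problems with polynomially bounded weights.

Two gaps remain. In the componentwise model, our knapsack bounds can differ by a factor of order $\log d$ when $W$ lies between the polynomial and exponential ranges. In the black-box model, we have a matching lower bound for dynamic programs but not for the knapsack problem alone. We have not optimized the constants or tested the algorithms numerically. Unknown variances are a further topic for study.

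## Appendix

### A.1 Proof of Theorem 1

Every $S\in\mathcal K$ has a derivation tree. This is a binary tree with $d$ leaves whose nodes are labeled by states according to the rules. We call two kinds of restrictions of $S$ the *pieces of the tree*. A node $v$ gives the piece $S|_{D(v)}$ of type $(v,*)$. A node $v$ with a proper descendant $w$ gives the piece $S|_{D(v)\setminus D(w)}$ of type $(v,w)$.

**Lemma 1** *Every piece of the tree of size $h\ge2$ can be formed from pieces of the tree of size at most $2h/3$ by a subsequence of the operations join, lift, join, join.*

*Proof* For type $(v,*)$, descend from $v$, always to a larger child, until reaching a node $w$ with at most $2h/3$ leaves. This node has more than $h/3$ leaves. The pieces of types $(v,w)$ and $(w,*)$ are therefore small enough, and one join suffices.

For type $(v,w)$, list the subtrees hanging off the path from $v$ to $w$. Their sizes sum to $h$. Take the first subtree at which the cumulative size exceeds $h/2$. The parts above and below it are empty or are pieces of size at most $h/2$. The subtree itself is a leaf or is formed by one join as above. Lift it, and join it with the other two parts. ∎

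**Correctness.** Given the past, $M(r)$ is fixed. For $P\in M(r)$, the errors $(\hat a-a)\cdot P$ and $(\hat b-b)\cdot P$ are centered normal with variance at most $\tau G^r/n_r$. There are at most $K_r$ distinct vectors $P$. The conditional probability that some error exceeds $1/8$ in absolute value is therefore at most

$$4K_r\exp\{-n_r/(128\tau G^r)\}\le\alpha_r .$$

Since $\sum_r\alpha_r\le\alpha$, all errors in all iterations are at most $1/8$ with probability at least $1-\alpha$. We work on this event.

Let $P\ne P'$ be survivors of the same type with $\hat a\cdot P'\ge\hat a\cdot P$. Since $P'$ does not challenge $P$,

$$\hat b\cdot P'-\hat b\cdot P\ge1/2.\tag{3}$$

By (1), the values $\hat b\cdot P$ lie in an interval of length $W+1/4$. Each type thus has at most $2W+2$ survivors, and the Screening Stage does not report failure.

Let $S$ be isolated, and fix a derivation tree for it. Replacing a piece $P$ of the tree by another piece $P'$ of the same type gives another member of $\mathcal K$. Hence $\mu(P'-P)\ge1$. If both pieces are in $M(r)$, then $\hat\mu(P'-P)\ge3/4$. Thus every piece of the tree that is generated survives.

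The pieces of size one are leaves or lifts of leaves, so they belong to $M(0)$. By Lemma 1 and induction on $r$, every piece of the tree with size in $(G^{r-1},G^r]$ belongs to $I(r)$. In particular, $S\in I(R)$.

Under (2), $S^*$ survives and $\hat b\cdot S^*\le Q-7/8$. Any other solution $S$ that passes the feasibility check has $Y(S)\le Q+1/8$. Then $X(S)\le X(S^*)-1$, so $\hat a\cdot S<\hat a\cdot S^*$. Hence $S^*$ is selected.

**Cost.** There are at most $N^2$ types. On every run, the pool therefore starts with at most $4N^2W$ pieces. A pass of joins takes a pool of size $x$ to one of size at most $2x^2$. A pass of lifts multiplies the size by at most $N$. It follows that $|M(r)|\le(3NW)^{20}$, which gives the bound on computation.

It also follows that $\log K_r\le C\min\{d,\log(NW)\}$. Since $\sum_rG^r(R+1-r)\le Cd$, the sum $\sum_r n_r$ satisfies the stated bound. The black-box model uses at most $4\sum_rn_r+2d(R+1)$ replications. This is of the same order because $N\ge d$ and $\tau\ge1$. ∎

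### A.2 Proof of Theorem 2

Let $\mathcal C_r$ contain the assignments $P\in\{0,1\}^r$ such that $\mu(P'-P)\ge1/4$ for every other $P'\in\{0,1\}^r$ within distance $L$. These families are deterministic. Truncating a member of $\mathcal C_r$ to length $r'<r$ gives a member of $\mathcal C_{r'}$. Put $\mathcal C=\bigcup_{r=0}^d\mathcal C_r\subseteq\{0,1\}^d$, which contains the zero vector.

**Lemma 2** *Let $B_1,\dots,B_t\subseteq\{1,\dots,r\}$ be disjoint sets of size $m$, where $tm\le L$ and $(m+1)^t>4W+1$. Then there is a pattern $x\in\{0,1\}^t$ such that no member of $\mathcal C_r$ equals $x_i$ throughout $B_i$ for all $i$.*

*Proof* Order each $B_i$, and consider the $(m+1)^t$ sets formed by taking an initial segment of each. By (1), their constraint values lie in an interval of length $W$. Two of these values differ by less than $1/4$. Let $z\ne0$ be the difference of the two indicator vectors, with its sign chosen so that $a\cdot z\ge0$. Then $\mu(z)<1/4$, and $z$ has at most $L$ nonzero entries.

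On each $B_i$, the vector $z$ is nonnegative or nonpositive. Put $x_i=0$ if it is nonnegative and $x_i=1$ otherwise. If $P$ has the pattern $x$, then $P+z\in\{0,1\}^r$, so $P\notin\mathcal C_r$. ∎

We use the following theorem of Haussler (1995). Let a family in $\{0,1\}^d$ have VC dimension at most $V$, with $V\ge1$, and pairwise Hamming distances at least $\rho d$, with $0<\rho\le1$. Then it has at most $e(V+1)(2e/\rho)^V\le(30/\rho)^V$ members.

**Lemma 3** *Let $t=\lceil4\gamma\rceil+1$, $V=\lceil\log_2(4W+2)\rceil$ and $d\ge d_0(\gamma)$. For $0<\rho\le1$, a subfamily of $\mathcal C$ with pairwise distances at least $\rho d$ has at most $(60/\rho)^{V+1}$ members. If $\rho\ge(\log d)^{-3}$, it has at most $(60/\rho)^{t+1}$ members.*

*Proof* Assign to each member a length $r$ for which it lies in $\mathcal C_r$. Divide the members into at most $5/\rho$ groups, within which the lengths differ by less than $\rho d/4$. Truncate each group to its shortest length $r$. The result is a subfamily of $\mathcal C_r$ with distances at least $3\rho d/4$.

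For large $d$ we have $V\le L$. Lemma 2 with $m=1$ then shows that $\mathcal C_r$ has VC dimension less than $V$. Haussler's theorem gives the first bound.

For the second bound, it suffices to show that no group contains $K=\lfloor(60/\rho)^t\rfloor+1$ members. Suppose that one does, and keep exactly $K$. If at most $\rho d/4$ coordinates are set to zero, the distances remain at least $\rho d/2$. By Haussler's theorem, the family then still shatters some $t$ of the other coordinates. Repeatedly finding such a set and zeroing it yields at least $\rho d/(4t)$ disjoint shattered sets of size $t$.

Order each of these sets. For each of its $2^t$ patterns, record one of the $K$ members that realizes the pattern. There are at most $K^{2^t}$ possible records. For fixed $\gamma$ and $\rho\ge(\log d)^{-3}$, this number is bounded by a fixed power of $\log d$. Hence, for large $d$, some $m=\lceil d^{1/4}\rceil$ of the sets have the same record.

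Let $B_i$ consist of the $i$th elements of these $m$ sets. The recorded members realize every constant pattern on $B_1,\dots,B_t$. For large $d$, we have $tm\le L$ and $(m+1)^t>d^{\gamma+1/4}>4W+1$. This contradicts Lemma 2. ∎

**Uniform accuracy.** Let $\xi$ be either error vector before rounding. The Gaussian process $\xi\cdot P$ has increments with standard deviation at most $\sqrt{\tau/n}\,\|P-P'\|_2$. Let $\mathcal N(u)$ be the covering number of $\mathcal C$ at Euclidean radius $u\sqrt d$. Dudley's inequality (Vershynin 2018, Theorem 8.1.3) gives

$$\mathrm E\max_{P\in\mathcal C}|\xi\cdot P|\le C\sqrt{\tau d/n}\int_0^1\sqrt{\log\mathcal N(u)}\,du .$$

By Lemma 3 with $\rho=u^2$, the integral is at most

$$\sqrt{t+1}\int_0^1\sqrt{\log(60/u^2)}\,du+\sqrt{V+1}\int_0^{(\log d)^{-3/2}}\sqrt{\log(60/u^2)}\,du .$$

This is at most $C\sqrt\gamma$, because $V\le C\gamma\log d$.

Let $\mathcal Z$ contain the vectors in $\{-1,0,1\}^d$ with at most $L$ nonzero entries. Since $|\mathcal Z|\le(2d+1)^L$,

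$$\mathrm E\max_{z\in\mathcal Z}|\xi\cdot z|\le CL\sqrt{(\tau/n)\log d}\le C\sqrt{\tau d/n}.$$

Each of these errors has variance at most $\tau d/n$. By Gaussian concentration (Boucheron et al. 2013, Theorem 5.8), their maximum over $\mathcal C\cup\mathcal Z$ exceeds its mean by more than $\sqrt{2\tau d\log(2/\alpha)/n}$ with probability at most $\alpha/2$.

For sufficiently large $C_1$, both maxima are therefore at most $1/16$ with probability at least $1-\alpha$. Rounding adds at most $1/32$. We work on this event, on which all errors over $\mathcal C\cup\mathcal Z$ are at most $1/8$.

**Correctness.** The Setup does not report failure, since $\mathcal Z$ contains the unit vectors. Accuracy on $\mathcal Z$ implies that $M(r)\subseteq\mathcal C_r$.

A prefix $P$ of an isolated solution satisfies $\mu(P'-P)\ge1$ for every other assignment $P'$ of the same length. It passes neighborhood screening by accuracy on $\mathcal Z$. It passes pairwise screening by accuracy on $\mathcal C$. By induction, every isolated solution belongs to $I(d)$. The last two stages select $S^*$ as in Appendix A.1.

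**Cost.** The number of replications is at most $4n+2d$. Inequality (3) gives $|I(r)|\le2(W+d)+1$.

To screen $P$ against its neighborhood, process its coordinates one at a time. For each number of flips up to $L$ and each value of $\hat b\cdot z$, store the largest attainable $\hat a\cdot z$. After rounding, there are $O(d(W+d))$ possible values of $\hat b\cdot z$. This table decides in polynomial time whether a challenger exists. ∎

### A.3 Proof of Theorem 3

**A code defined by one equation.** We claim that for each $\ell\ge1$ there are nonnegative integers $\beta_0,\dots,\beta_\ell$, with $1+\sum_{i\ge1}\beta_i\le4^\ell$, such that

$$\mathcal U=\Big\{s\in\{-1,1\}^\ell:\ \sum_{i:s_i=1}\beta_i=\beta_0\Big\}$$

has at least $\max\{2,2^{\ell/8}\}$ members and pairwise distances greater than $\ell/16$. For $\ell<16$, take all $\beta_i=0$.

For $\ell\ge16$, we use the Gilbert–Varshamov argument. Draw $\beta_1,\dots,\beta_\ell$ independently and uniformly from $\{1,\dots,q\}$, where $q=\lceil2^{\ell/2}\rceil$. Fewer than $2^{0.41\ell}$ nonzero vectors in $\{-1,0,1\}^\ell$ have at most $\ell/16$ nonzero entries. Each is orthogonal to $(\beta_1,\dots,\beta_\ell)$ with probability at most $1/q$. Some choice therefore avoids them all. The most frequent subset sum $\beta_0$ has at least $2^\ell/(\ell q+1)\ge2^{\ell/8}$ representations, which proves the claim.

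**Embedding the code.** Put $h=\lfloor(d/\ell-1)/2\rfloor$, so that $h\ge d/(5\ell)$. For each $i\le\ell$, reserve disjoint groups $F_i^+$ of $h$ variables and $F_i^-$ of $h+1$ variables. Fewer than $2\ell$ variables remain. Let $S(s)$ select all of $F_i^+$ when $s_i=1$, all of $F_i^-$ when $s_i=-1$, and nothing else.

In each case below, we choose $\mathcal K\supseteq\{S(s):s\in\mathcal U\}$, a nonnegative integer vector $\omega$ and an integer $T$ such that

$$\text{for }S\in\mathcal K:\qquad\omega\cdot S=T\iff S=S(s)\text{ for some }s\in\mathcal U.\tag{4}$$

For part (a), impose the equations

$$(h+1)\sum_{j\in F_i^+}S_j+h\sum_{j\in F_i^-}S_j=h(h+1),\qquad i=1,\dots,\ell .$$

Since $h$ and $h+1$ are coprime, each equation forces the selection of one whole group and no part of the other. Add the equation defining $\mathcal U$, attaching $\beta_i$ to one variable of $F_i^+$. Add also the equation that the remaining variables sum to zero.

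Combine these equations as the digits of one mixed-radix equation $\omega\cdot S=T$. The radix of each digit is one plus the sum of its coefficients, so no carries occur and (4) holds. Every $\omega_j$ is at least 1, and $1+\sum_j\omega_j$ equals the product of the radices. Hence

$$100\Big(1+\sum_j\omega_j\Big)\le100\,(d/\ell)^{2\ell}\,4^\ell\,2\ell\le(30d/\ell)^{2\ell}\le W .$$

For part (b), we use two constructions.

- Take $\mathcal K=\{S(s):s\in\{-1,1\}^\ell\}$, which has a program of size at most $10d\le N$. Use only the equation defining $\mathcal U$, with $\ell=\min\{\lfloor d/3\rfloor,\lfloor\log_4(W/100)\rfloor\}$.
- Take $\mathcal K=\{S(s):s\in\mathcal U\}$, $\omega=0$ and $T=0$. A separate derivation tree for each solution gives a program of size at most $4d\,2^\ell$. Use $\ell=\min\{\lfloor d/3\rfloor,\lfloor\log_2(N/(4d))\rfloor\}$.

In both, $100(1+\sum_j\omega_j)\le W$. The larger of the two values of $\ell$ is at least $c\min\{d,\log(NW)\}$.

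**The instances.** For $s\in\mathcal U$, let $g_s$ equal $24s_i/(\ell h)$ on $F_i^+$, $-24s_i/(\ell(h+1))$ on $F_i^-$, and zero elsewhere. Then

$$\|g_s\|_1=48,\qquad\|g_s\|_2^2\le C/d,\qquad|g_s\cdot S|\le24\ \text{ for all }S\in\{0,1\}^d.$$

Moreover, $g_s\cdot S(s')=24\,s\cdot s'/\ell$. This equals 24 for $s'=s$ and is less than 21 for every other $s'\in\mathcal U$. Define

$$(a,b,Q)=\begin{cases}(100\omega+g_s,\ 100\omega,\ 100T+1)&\text{if }\tau=\tau_X,\\ (100\omega,\ 100\omega-g_s,\ 100T-23)&\text{otherwise.}\end{cases}$$

Condition (1) holds, and in part (a) all coefficients are positive. Condition (2) holds with $S^*=S(s)$, for the following reasons.

- We have $Y(S(s))=Q-1$.
- Solutions with $\omega\cdot S>T$ have $Y(S)>Q+1$.
- Solutions with $\omega\cdot S<T$ are worse than $S(s)$ by at least 100.
- By (4), the remaining solutions correspond to other codewords. They are worse by at least 3 in the first case and have $Y(S)\ge Q+2$ in the second.

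**Information.** Let all noise coordinates be independent with the largest permitted variances. The laws $\mathrm P_s$ of $n$ replications have pairwise Kullback–Leibler divergences at most $Cn/(\tau d)$.

We use a standard form of Fano's argument (cf. Birgé 2005). Fix $s'\in\mathcal U$. For some $s\ne s'$, a valid procedure selects $S(s)$ with probability at most $\alpha/(|\mathcal U|-1)$ under $\mathrm P_{s'}$. It selects $S(s)$ with probability at least $1-\alpha$ under $\mathrm P_s$. The data-processing inequality gives

$$\frac{Cn}{\tau d}\ge(1-\alpha)\log\frac{|\mathcal U|-1}{\alpha}-\log2\ge\frac12\log\frac{|\mathcal U|-1}{\alpha}\ge c\,\big(\ell+\log(1/\alpha)\big).$$

Both parts follow. ∎

### A.4 Proof of Theorem 4

Put $p=\lfloor d/2\rfloor$, $K=\min\{\lfloor N/(4d)\rfloor,\lfloor e^{p/10^5}\rfloor\}$ and $k=\log K$. For large $d$, we have $K\ge d^3$ and $k\ge c\min\{d,\log N\}$. Call a symmetric $p\times p$ matrix $B$ *small* if $0\preceq B\preceq I$ and $\operatorname{tr}B\le c_1p$, where $c_1$ is an absolute constant chosen below. For $s\in\{-1,1\}^p$, write $\bar s=s/\sqrt p$.

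**The code.** There is a set $\mathcal U\subseteq\{-1,1\}^p$ of size $K$ with two properties:

1. Distinct members satisfy $\bar s\cdot\bar s'\le1/2$.
2. For every small $B$, fewer than $p$ members satisfy $\bar s^{\mathsf T}B\bar s>1/400$.

To see this, choose the members independently and uniformly. By Hoeffding's inequality, property 1 fails with probability at most $K^2e^{-p/8}$.

For property 2, let $Z$ be a $p\times p$ matrix of independent signs, and let $f(Z)$ be the maximum of $\|ZB^{1/2}\|_F$ over small $B$. The function $f$ is convex and 1-Lipschitz in the Frobenius norm. We have $f(Z)\le\sqrt{c_1p}\,\|Z\|_{\rm op}$ and $\mathrm E\|Z\|_{\rm op}\le C\sqrt p$ (Vershynin 2018, Theorem 4.4.5). Choose $c_1$ so that $\mathrm Ef\le p/40$.

A convex 1-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/8}$ (Boucheron et al. 2013, Theorem 6.10). If property 2 fails, some $p$ members form a matrix with $f>p/20$. This has probability at most $K^pe^{-p^2/12800}$. Both failure probabilities tend to zero, so $\mathcal U$ exists.

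**The instances.** Encode $s_i=1$ by $(S_{2i-1},S_{2i})=(1,0)$ and $s_i=-1$ by $(0,1)$. Set any remaining variable to zero. Let $\mathcal K$ contain the encodings $S(s)$ of the members of $\mathcal U$. It has a program of size at most $4dK\le N$.

For $J\in\mathbb R^p$, define $g$ by

$$g\cdot S=\frac{3}{\sqrt{pk}}\sum_iJ_i\,(S_{2i-1}-S_{2i}).$$

Take $(a,b,Q)=(g,0,1)$ if $\tau=\tau_X$, and $(a,b,Q)=(0,-g,-23)$ otherwise. Let the two noises be independent with the largest permitted variances. Under $\mathrm P_s$, draw $J$ from the normal distribution with mean $10\sqrt k\,\bar s$ and covariance $I$. Under $\mathrm P_0$, draw it with mean zero and covariance $I$.

With $\mathrm P_s$-probability tending to one, uniformly in $s$, the centered vector $J-10\sqrt k\,\bar s$ has norm at most $2\sqrt p$, and its inner product with every $\bar s'$, $s'\in\mathcal U$, is at most $2\sqrt k$ in absolute value. On this event,

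$$g\cdot S(s)\ge24,\qquad g\cdot S(s')\le21\ \ (s'\ne s),\qquad\|g\|_1\le6\|J\|_2/\sqrt k\le d .$$

Thus (1) and (2) hold with $S^*=S(s)$. For large $d$, a valid procedure selects $S(s)$ with $\mathrm P_s$-probability at least $3/4$.

**Adaptive sampling.** Suppose that $n\le c_1\tau pk/9$. We may assume that exactly $n$ replications are taken. Let $\mathcal F_t$ be generated by the procedure's random seed and its first $t$ observations. Replication $t$ observes $3J\cdot x_t/\sqrt{pk}$ with noise variance $\tau$, where $x_t\in\{-1,0,1\}^p$ is $\mathcal F_{t-1}$-measurable.

Under $\mathrm P_0$, the conditional law of $J$ given $\mathcal F_t$ is normal with some mean $m_t$ and covariance

$$I-B_t=\Big(I+\frac{9}{\tau pk}\sum_{i\le t}x_ix_i^{\mathsf T}\Big)^{-1}.$$

The matrices $B_t$ increase from $B_0=0$, and $B_{t+1}$ is $\mathcal F_t$-measurable. Also $\operatorname{tr}B_n\le9n/(\tau k)\le c_1p$, so $B_n$ is small. For each $y\in\mathbb R^p$, the process

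$$\Lambda_t(y)=\mathrm E_0\big[e^{J\cdot y-\|y\|^2/2}\mid\mathcal F_t\big]=\exp\big(m_t\cdot y-y^{\mathsf T}B_ty/2\big)$$

is a martingale with mean one. For $y=10\sqrt k\,\bar s$, it is the density of $\mathrm P_s$ with respect to $\mathrm P_0$ on $\mathcal F_t$.

Fix this $y$, and let $T_s$ be the largest $t\le n$ with $\bar s^{\mathsf T}B_t\bar s\le1/400$. It is a stopping time because $B_t$ is increasing and predictable. Since $\Lambda_t(y)^2=\Lambda_t(2y)\exp(y^{\mathsf T}B_ty)$, optional stopping gives

$$\mathrm E_0\,\Lambda_{T_s}(y)^2\le e^{k/4}=K^{1/4}.$$

Let $A_s$ be the event that $T_s<n$ or that $S(s)$ is selected. It belongs to $\mathcal F_{T_s}$. By the Cauchy–Schwarz inequality, $\mathrm P_s(A_s)\le K^{1/8}\,\mathrm P_0(A_s)^{1/2}$.

By property 2 applied to $B_n$, at most $p$ of the events $A_s$ occur together. Therefore

$$\frac34\le\frac1K\sum_{s\in\mathcal U}\mathrm P_s(A_s)\le K^{1/8}\sqrt{p/K}\le d^{-5/8}.$$

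This is false for large $d$. Hence $n>c_1\tau pk/9$. ∎

### A.5 Proof of Proposition 1

(a) Write $d=2h+1$. One item has weight $3h$ and profit $h+1$. Each of the other $2h$ items has weight 3 and profit 1. Let $Q=3h+1$. The weights are observed exactly, and the profit errors are independent with variance $\tau_X$. Conditions (1) and (2) hold, with $S^*$ consisting of the first item alone.

Pair the small items and take the one with the larger estimated profit from each pair. This solution is feasible. Its estimated advantage over $S^*$ is $\sqrt{\tau_X/n}\,Z-1$, where

$$Z=\sum_{i=1}^h\max\{\xi_i,\xi_i'\}-\xi_0$$

and all the $\xi$'s are independent standard normal variables. The variable $Z$ has mean $h/\sqrt\pi$ and variance at most $h+1$. By Chebyshev's inequality, $Z>h/4$ with probability $1-O(1/d)$. On that event, the advantage is positive whenever $n\le\tau_Xh^2/16$.

(b) Let $a_j=\pm8/d$ with independent uniform signs, and use the same noise. Suppose that $n\le\tau_Xd^2/1024$. Any decision about a given sign is then wrong with probability at least $\Phi(-1/4)>0.4$, where $\Phi$ is the standard normal distribution function. The expected number of wrong coordinates is thus at least $0.4d$.

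A solution within 1 of optimal has at most $d/8$ wrong coordinates. Success with probability $7/8$ would make the expected number at most $d/4$, a contradiction. ∎
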